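\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\aver}[1]{\langle #1\rangle}

\begin{document}
\title{No Finite Quantum Memory Closes the Fidelity Gap\\
in Qubit Mixed-State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the estimation of a qubit mixed state from $N$ copies that reach, one at a time, a device with a $K$-dimensional quantum memory of unlimited lifetime. For every fixed $K$ and every isotropic prior with a continuous purity density, the mean infidelity exceeds the collective optimum by a term of order $1/N$. For the Bures prior the coefficient of this term lies between $\exp(-CK^{2/3})$ and $C(\ln K/K)^4$. If the prior is bounded by a multiple of the Bures prior and vanishes near the maximally mixed state, an explicit protocol makes the coefficient doubly exponentially small in the number of memory qubits.
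\end{abstract}

\maketitle

A collective measurement need not hold all of its systems at once. One can let them interact in turn with a small quantum memory, and in several problems nothing is lost by doing so. A memory of dimension $K$ discriminates optimally among $K$ pure states, whatever the number $N$ of copies~\cite{gathering}. About $\log_2N$ qubits store the quantum information in $N$ identical qubit states~\cite{compression}. A memory of logarithmic size also suffices for weak Schur sampling~\cite{schur} and for tomography with the optimal order of copies~\cite{hu}.

In this letter we ask how much memory is needed to remove the gap that Bagan, Ballester, Gill, Mu\~noz-Tapia and Romero-Isart~\cite{source} established between separable and collective estimation of a qubit density matrix. We work with isotropic priors that have a continuous purity density. (I) We show that the gap survives in the large sample limit for every memory of fixed dimension, even one that stays coherent during the whole experiment. (II) We give a protocol for which the gap falls rapidly as the memory grows. For priors dominated by the Bures prior that avoid a neighborhood of the maximally mixed state, $\log_2\ln(1/\epsilon)+O(1)$ memory qubits bring the fidelity within $\epsilon/N$ of the collective optimum.

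Earlier work on intermediate measurements has mostly limited the number of copies measured jointly. The optimum for pairs of qubits is known~\cite{zhuhayashi}, and so is the dependence of the sample complexity on the block size, up to constant factors~\cite{keskin,nayak}. Closest to (I) is the work of Conlon \emph{et al.}~\cite{conlon} on the persistence of the gap for blocks of any fixed size (see~\cite{li} for a model in which two copies close a gap). Block bounds do not cover our setting, since a single memory qubit can entangle the measurement across all $N$ copies. Lower bounds that allow a persistent memory~\cite{cchl,tao} concern the growth of the sample complexity with the size of the system. Here the memory may be far larger than the system, and what is at stake is the constant in front of $1/N$.

Let us fix the notation. The state is $\rho=(\openone+\vec r\cdot\vec\sigma)/2$ and its estimate has Bloch vector $\vec R$. With the unit four-vectors ${\bf r}=(\sqrt{1-r^2},\vec r\,)$ and ${\bf R}$, defined likewise, their fidelity $f$ satisfies
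\begin{equation}\label{fid}
1-f=|{\bf r}-{\bf R}|^2/4 .
\end{equation}
The prior is isotropic, and the purity $r$ has a density $w(r)$ that is continuous on $[0,1)$. The main example is $w_{\rm Bures}=(4/\pi)r^2/\sqrt{1-r^2}$.

A \emph{$K$-memory protocol} starts with an empty memory. When a copy arrives, it applies an arbitrary quantum instrument from memory and copy to a memory of dimension at most $K$. The instrument may depend on the whole classical record so far. At the end the memory is measured and an estimate is computed from the record. We write sums over outcomes; for continuous outcomes they are integrals. Let $F_K$ be the supremum of the mean fidelity over these protocols.

We recall the two extreme cases. Collective measurements give~\cite{collective,hm}
\begin{equation}\label{coll}
F^{\max}=1-\frac{3+2\bar r}{4N}+o(1/N),
\end{equation}
where $\bar r$ is the mean purity. Separable measurements give $9/4$ in place of $(3+2\bar r)/4$, and this value is reached with $K=1$~\cite{source}. We measure the gap by
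\begin{equation}
\begin{split}
g_K^-&=\liminf_{N\to\infty}N(1-F_K)-(3+2\bar r)/4,\\
g_K^+&=\limsup_{N\to\infty}N(1-F_K)-(3+2\bar r)/4 .
\end{split}
\end{equation}
Below, $C$ denotes constants independent of $K$ and $N$, which may depend on the prior. Our results are as follows.

\emph{(I) For every $K$ one has $g_K^->0$. If $w/w_{\rm Bures}$ is bounded away from zero near $r=0$, then}
\begin{equation}\label{lower}
g_K^-\ge\exp(-CK^{2/3}).
\end{equation}

\emph{(II) One has $g_K^+\to0$ as $K\to\infty$. If $w/w_{\rm Bures}$ is bounded, then for $K\ge2$}
\begin{equation}\label{upper1}
g_K^+\le C(\ln K/K)^4 .
\end{equation}
\emph{If, in addition, $w(r)=0$ for $r<r_{\min}$, with $r_{\min}>0$, then}
\begin{equation}\label{upper2}
g_K^+\le C\exp(-r_{\min}K/20).
\end{equation}

In particular, memories of dimension $K_N$ attain~\eqref{coll} if and only if $K_N\to\infty$.

An informal picture helps to see where these bounds come from. Measuring the total spin of the copies received so far costs no information. For $r>0$ the remaining spin resembles an oscillator in a thermal state~\cite{hm,gutakahn}, whose $k$th level has weight proportional to $\lambda^k$, with $\lambda=(1-r)/(1+r)$. Keeping $K$ levels therefore does exponentially little harm, unless $r$ is small. Conversely, a device that loses no information must carry collective spin operators from one step to the next, and these do not fit in $K$ dimensions. The difficulty is that the information held in the memory can grow with $N$, while some eigenvalues of its state can be arbitrarily small. The proof must be uniform in both.

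We now turn to the proof of (I). Let $I$ be the Fisher information matrix of the whole record with respect to $\vec r$. Choose the $z$ axis along $\vec r$ and put $I_\perp=I_{xx}+I_{yy}$. Every measurement obeys $I_\perp\le2N/(1+r)$, as we shall recover below. The core of (I) is a strict version of this bound, which plays the role that the Gill--Massar inequality~\cite{gillmassar} has for separable measurements.

\emph{Proposition. For every $K$ and $r_1<1$ there is a $\delta>0$ such that every $K$-memory protocol on $N\ge16K^4$ copies satisfies}
\begin{equation}\label{FI}
I_\perp\le N\Big(\frac2{1+r}-\delta\Big)\qquad\text{for }r\le r_1 .
\end{equation}
\emph{One admissible choice is $r_1=\delta=\exp(-CK^{2/3})$, with $C$ an absolute constant.}

We first isolate the algebraic obstruction. Put $n=16K^4$, and on $n$ qubits let $S_+=\sum_t(|0\rangle\langle1|)_t$ and $S_-=S_+^\dagger$. Let $m\le K$, and let $V_\chi:\mathbb C^m\otimes(\mathbb C^2)^{\otimes n}\to\mathbb C^K$ satisfy $\sum_\chi V_\chi^\dagger V_\chi=\openone$. For arbitrary matrices $A$ on $\mathbb C^m$ and $A_\chi$ on $\mathbb C^K$, define
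\begin{equation}\label{errors}
\begin{split}
E_\chi&=V_\chi(A+S_+)-A_\chi V_\chi,\\
\tilde E_\chi&=V_\chi(A^\dagger+S_-)-A_\chi^\dagger V_\chi .
\end{split}
\end{equation}
Set $\|E\|^2=2^{-n}\sum_\chi\|E_\chi\|_2^2$, with $\|\cdot\|_2$ the Hilbert--Schmidt norm, and likewise for $\tilde E$. No bound is assumed on $A$ or $A_\chi$.

\emph{Lemma 1. (a) $\|E\|+\|\tilde E\|\ge1/(6\pi)$. (b) For every $M>0$ there is an $\eta(K,M)>0$ such that $\|E\|\le M$ implies $\|\tilde E\|\ge\eta(K,M)$.}

To prove this, let $\tau_\chi=\tr_{\mathbb C^m}V_\chi^\dagger V_\chi$. These operators on the $n$ qubits add up to $m\openone$ and have rank at most $K^2$. Let $P_\chi$ be their support projectors.

For (a), put $e=\|E\|+\|\tilde E\|$. The combinations $E+\tilde E$ and $-i(E-\tilde E)$ have the form~\eqref{errors} with Hermitian matrices, and with $\sum_t\sigma_x^{(t)}$ and $\sum_t\sigma_y^{(t)}$ in place of $S_\pm$. By Duhamel's formula, $V=(V_\chi)$ intertwines the corresponding unitary groups at time $\theta$ with error at most $|\theta|e$. Every $U\in SU(2)$ is a product of three rotations $e^{i\theta\sigma_x}$ or $e^{i\theta\sigma_y}$ with $|\theta|\le\pi$. Hence there are unitaries $T$ and $T_\chi$ for which $V_\chi(T\otimes U^{\otimes n})-T_\chi V_\chi$ has norm at most $3\pi e$. Multiplying on the right by $\openone-P_\chi$ removes the second term, so
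\[
2^{-n}\sum_\chi\tr\big[\tau_\chi U^{\otimes n}(\openone-P_\chi)U^{\dagger\otimes n}\big]\le9\pi^2e^2 .
\]
Average over $U$. The averaged $P_\chi$ is rotation invariant and has trace at most $K^2$, so it is at most $K^2/(2j+1)$ in the sector of total spin $j$. The averaged left side is thus at least half the fraction of the space with $j\ge K^2$. Each eigenvalue of $J_z$ accounts for a fraction at most $n^{-1/2}=1/(4K^2)$, so at least half of the space has $|J_z|\ge K^2$. Therefore $9\pi^2e^2\ge1/4$.

For (b), note that any operator $Z$ on the $n$ qubits commutes with $A$. Omitting the index $\chi$, this gives
\begin{equation}\label{comm}
\tr(\tau[Z,S_+])=\tr(\tilde E^\dagger VZ)-\tr[(VZ^\dagger)^\dagger E].
\end{equation}
Suppose that (b) fails, so that there are examples with $\|E\|\le M$ and $\|\tilde E\|\le\eta$ for a sequence $\eta\to0$. We may take $m$ constant. The numbers $q_\chi=\langle1\cdots1|\tau_\chi|1\cdots1\rangle$ add up to $m\ge1$. Hence each example has an outcome with $q_\chi>0$ and
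\[
\|V_\chi\|_2^2+\frac{\|E_\chi\|_2^2}{M^2}+\frac{\|\tilde E_\chi\|_2^2}{\eta^2}\le(K+2)2^nq_\chi .
\]
Rescale this $V_\chi$ so that $q_\chi=1$, and pass to a convergent subsequence. Then $E_\chi$ stays bounded and $\tilde E_\chi\to0$. Let $V$ and $\tau$ be the limits, and let $P$ project onto the support of $\tau$. Take $Z=PS_-(\openone-P)$, so that $VZ^\dagger=0$. In the limit, \eqref{comm} reads $\|(\openone-P)S_+\sqrt\tau\|_2^2=0$. The support of $\tau$ is therefore invariant under the nilpotent operator $S_+$. Having dimension at most $K^2$, it is annihilated by $S_+^{K^2}$. It is then orthogonal to the range of $S_-^{K^2}$, which contains $|1\cdots1\rangle$. This contradicts $q_\chi=1$ and proves the lemma.

Next we relate the errors~\eqref{errors} to the information that a protocol loses. We use a family of monotone metrics~\cite{petz}; the identity~\eqref{loss} below is their monotonicity~\cite{lr} with the remainder kept. Let $\omega\ge0$, let $X$ be a matrix on the support of $\omega$, and let $s>0$. Define $A_s$ on that support by $X=s^2\omega A_s+A_s\omega$. In an eigenbasis of $\omega$,
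\begin{equation}\label{As}
(A_s)_{ab}=\frac{X_{ab}}{s^2\omega_a+\omega_b}.
\end{equation}
Put $Q_s(\omega,X)=\tr A_s^\dagger X$. Kraus operators $V_\chi$ map $(\omega,X)$ to the pairs $(\omega_\chi,X_\chi)=(V_\chi\omega V_\chi^\dagger,V_\chi XV_\chi^\dagger)$, with associated matrices $A_{s,\chi}$. Then
\begin{align}
Q_s(\omega,X)&-\sum_\chi Q_s(\omega_\chi,X_\chi)\nonumber\\
={}&\sum_\chi\|(V_\chi A_s-A_{s,\chi}V_\chi)\sqrt\omega\|_2^2\nonumber\\
&+s^2\sum_\chi\|(V_\chi A_s^\dagger-A_{s,\chi}^\dagger V_\chi)\sqrt\omega\|_2^2 .\label{loss}
\end{align}
Indeed, the square terms on the right add up to $Q_s(\omega,X)+\sum_\chi Q_s(\omega_\chi,X_\chi)$, and the cross terms to $-2\sum_\chi\tr A_{s,\chi}^\dagger X_\chi$.

We may assume that each outcome of the protocol has a single Kraus operator, since recording more can only increase $I_\perp$. Take for $\omega$ the unnormalized state of the memory attached to a record, and let $X=(\partial_x+i\partial_y)\omega$. The support of $\omega$ does not depend on $\vec r$ while $r<1$, so $X$ lives on it. Write $\rho={\rm diag}(p_0,p_1)$ with $p_{0,1}=(1\pm r)/2$, and note that $(\partial_x+i\partial_y)\rho=|0\rangle\langle1|$. Appending $n$ fresh copies thus replaces $A_s$ by
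\begin{equation}\label{append}
A_s+\frac{S_+}{s^2p_0+p_1}.
\end{equation}
Each copy increases the sum of $Q_s$ over all records by $1/(s^2p_0+p_1)$. This sum starts at zero. After the final measurement the memory is one-dimensional and the sum equals $I_\perp/(1+s^2)$.

Divide the copies into $\lfloor N/n\rfloor\ge N/(2n)$ consecutive windows of length $n$ and a remainder. Given a window and the record that precedes it, normalize $(\omega,X)$ so that $\tr\omega=1$. The protocol then acts on $\omega\otimes\rho^{\otimes n}$ as a single instrument. Call its loss~\eqref{loss} $L_s$, and write $\aver{\cdots}$ for the average over windows and preceding records. All losses are nonnegative, so
\begin{equation}\label{budget}
\lfloor N/n\rfloor\aver{L_s}\le\frac N{s^2p_0+p_1}-\frac{I_\perp}{1+s^2}.
\end{equation}
The right side is nonnegative for any measurement, and $s\to\infty$ gives the bound $I_\perp\le N/p_0$ quoted above. If~\eqref{FI} fails, then~\eqref{budget} gives, with $r'=r/(p_0p_1)$,
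\begin{equation}\label{avloss}
\aver{\sqrt{L_s}}\le\sqrt{2n}\left[\frac{\sqrt\delta}{\sqrt{1+s^2}}+\frac{\sqrt{r'}}{1+s^2}\right].
\end{equation}

Lemma 1 cannot be applied yet, because~\eqref{loss} weights the errors with $\sqrt\omega$. Nor can we simply drop the small eigenvalues of $\omega$, since $A_s$ may couple them strongly to the large ones. We cancel this coupling exactly by combining all values of $s$.

Let $\Pi\ne0$ project onto the eigenvalues of $\omega$ that are at least $\alpha$. Call $(a,b)$ a \emph{crossing pair} if $\omega_a\ge\alpha>\omega_b>0$, and put $\zeta_{ab}=\sqrt{\omega_b/\omega_a}$. For $0<\varepsilon\le1$ define
\begin{equation}\label{Phi}
\Phi(\zeta)=\frac1{(1+\varepsilon\zeta)^2}\prod_{(a,b)}
\frac{\zeta-\zeta_{ab}}{\zeta+\zeta_{ab}}\,\frac{1-\zeta_{ab}\zeta}{1+\zeta_{ab}\zeta},
\end{equation}
where the product runs over crossing pairs and has modulus one on the imaginary axis. This real rational function decays at infinity and has no poles with ${\rm Re}\,\zeta\ge0$. Cauchy's formula in the $\zeta^2$ plane, cut along the negative axis, gives
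\[
\Phi(\zeta)=\int_0^\infty\frac{\nu(s)\,ds}{s^2+\zeta^2},\qquad
\nu(s)=-\frac{2s}\pi\,{\rm Im}\,\Phi(is),
\]
for $\zeta>0$. Let $\kappa=\Phi(\sqrt\lambda)/p_0$, which will be nonzero in both of our applications, and set
\[
A=\frac1\kappa\int_0^\infty\!\nu A_s\,ds,\qquad A_\chi=\frac1\kappa\int_0^\infty\!\nu A_{s,\chi}\,ds .
\]
The same combination turns~\eqref{append} into $A+S_+$. By~\eqref{As}, the entry $A_{ab}$ contains the factor $\Phi(\sqrt{\omega_b/\omega_a})$. This vanishes for crossing pairs taken in either order, so $A$ commutes with $\Pi$.

We can therefore restrict the Kraus operators of the window to the range of $\Pi\otimes\openone$, which puts us in the setting of Lemma 1. Note that $\omega\otimes\rho^{\otimes n}\ge\alpha(1-r)^n2^{-n}\,\Pi\otimes\openone$. For any function $\mu(s)\ge|{\rm Im}\,\Phi(is)|$, Eq.~\eqref{loss} and the triangle inequality now give
\begin{equation}\label{transfer}
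\begin{split}
\|E\|&\le\Gamma\int_0^\infty s\,\mu\sqrt{L_s}\,ds,\\
\|\tilde E\|&\le\Gamma\int_0^\infty\mu\sqrt{L_s}\,ds,
\end{split}
\end{equation}
where $\Gamma=|\kappa|^{-1}[\alpha(1-r)^n]^{-1/2}$. It remains to choose the threshold $\alpha$. We do so differently for the two assertions of the Proposition.

Consider first an arbitrary $r_1<1$. Suppose that all crossing pairs have $\zeta_{ab}\le\varepsilon$. At $\zeta=is$ each pair contributes to~\eqref{Phi} a factor within $2\varepsilon(s+1/s)$ of one, and there are at most $K^2/4$ pairs. Hence we may take
\[
\mu_\varepsilon(s)=3K^2\,\frac{\min\{1,\varepsilon(s+1/s)\}}{1+\varepsilon^2s^2}.
\]
Moreover, $\kappa\ge1/2$ once $\varepsilon$ is below a number that depends only on $K$ and $r_1$. For $\delta\le\varepsilon^2$, Eq.~\eqref{avloss} implies
\begin{equation}\label{M0}
\Big\langle\int_0^\infty(s+\varepsilon^{-1/2})\,\mu_\varepsilon\sqrt{L_s}\,ds\Big\rangle\le M_0,
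\end{equation}
where $M_0$ depends only on $K$ and $r_1$. To check the part with the factor $s$, bound the minimum by $2\varepsilon s$ in the $r'$ term for $s\ge1$, and by $1$ elsewhere. For the part with $\varepsilon^{-1/2}$, use $\min\{1,x\}\le\sqrt x$.

Now fix $K$ scales in advance. Start from $\alpha_1=1/K$. Given $\alpha_i$, put
\[
M_i=2KM_0[\alpha_i(1-r_1)^n]^{-1/2}.
\]
Choose $\varepsilon_i<1$ small enough to ensure $\kappa\ge1/2$ and $\sqrt{\varepsilon_i}\,M_i<\eta(K,M_i)$, and put $\alpha_{i+1}=\varepsilon_i^2\alpha_i$. Finally, let $\delta=\min_{i\le K}\varepsilon_i^2$.

If~\eqref{FI} fails for this $\delta$, there are a window and a record for which the integral in~\eqref{M0} is at most $KM_0$ at all $K$ scales. The largest eigenvalue of the corresponding $\omega$ is at least $\alpha_1$, and there are at most $K-1$ others. Thus one of the $K$ intervals $(\alpha_{i+1},\alpha_i)$ contains no eigenvalue. With $\alpha=\alpha_i$ all crossing pairs have $\zeta_{ab}\le\varepsilon_i$, and~\eqref{transfer} gives $\|E\|\le M_i$ and $\|\tilde E\|\le\sqrt{\varepsilon_i}\,M_i$. This contradicts Lemma 1(b) and proves the first assertion.

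Near $r=0$ both terms of~\eqref{avloss} are small, and no wide gap in the spectrum is needed. Let $\omega_1$ be the largest eigenvalue, $u_a=\ln(\omega_1/\omega_a)$, and $\ell=\lceil K^{2/3}\rceil$.

\emph{Lemma 2. There is a threshold $\alpha\ge e^{-\ell}/K$ whose crossing pairs satisfy}
\[
\prod_{(a,b)}\tanh^2\frac{u_b-u_a}8\ge\beta\equiv\exp(-CK^{2/3}).
\]

To see this, let $D(i)=\sum_ae^{-|u_a-i|/8}$. Since $\sum_{i\in\mathbb Z}D(i)\le CK$, some integer $0\le i<\ell$ has $D(i)\le CK/\ell$. Take $\alpha=\omega_1e^{-x}$, with $x$ uniform in $[i,i+1]$. A pair crosses with probability at most $u=u_b-u_a$. It can do so only if $[u_a,u_b]$ meets $[i,i+1]$, and then $|u_a-i|+|u_b-i|\le u+2$. Also, $-2u\ln\tanh(u/8)\le Ce^{-u/8}$. Minus the logarithm of the product therefore has mean at most $CD(i)^2\le CK^{2/3}$, which proves the lemma.

Use this threshold with $\varepsilon=1$ and $\mu(s)=1/(1+s^2)$, and let $r\le\min\{\beta,1/(2n)\}$. Put $u_0=-\ln\lambda\le4r$. By Lemma 2 every crossing pair has $u\ge8\beta\ge2u_0$. Its factor in $\Phi(\sqrt\lambda)$ is thus
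\[
\tanh\frac{u-u_0}4\,\tanh\frac{u+u_0}4\ge\tanh^2\frac u8 .
\]
Hence $\kappa\ge\beta/4$ and $\Gamma\le4\beta^{-1}\sqrt{2Ke^\ell}$. If~\eqref{FI} fails, we average~\eqref{transfer} and use~\eqref{avloss} and Lemma 1(a) to obtain
\[
1\le C\beta^{-1}\sqrt{Ke^\ell\,n\,(\delta+r')}\,.
\]
This is impossible if $r$ and $\delta$ are both at most $\exp(-CK^{2/3})$ with $C$ large enough. The Proposition is proved.

To pass to the mean fidelity we use the van Trees inequality~\cite{vantrees}, as in~\cite{gillmassar,collective}. The prior dominates a finite sum of smooth nonnegative bumps with total mass as close to one as we wish. Their supports can be taken arbitrarily small, inside a compact set that avoids $r=0$, $r=r_1$ and $r=1$. At the center of a bump choose orthonormal vectors ${\bf e}_1,{\bf e}_2,{\bf e}_3$ tangent to the sphere $|{\bf r}|=1$, the first two transverse to $\vec r$. In the coordinates $\xi_i={\bf e}_i\cdot{\bf r}$, the quantum Fisher matrix $H$ is the identity at the center. Since $I\le NH$, on the whole bump we have
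\[
I_{33}/N\le1,\qquad(I_{11}+I_{22})/N\le\frac2{1+r}-\delta,
\]
up to errors that vanish with its diameter, uniformly in $N$. For bumps with $r>r_1$ we replace $\delta$ by zero.

The van Trees inequality bounds the mean-squared error of any estimator of $\xi_i$ from below by $1/[\bar I_{ii}+O(1)]$, where the bar denotes the average over the bump. We apply it to the estimators ${\bf e}_i\cdot{\bf R}$ and use~\eqref{fid}. As $N\to\infty$ and the diameter then tends to zero, a bump contributes to $N(1-F_K)$, per unit mass, at least
\[
\frac14\left[1+\frac4{2/(1+r)-\delta}\right]\ge\frac{3+2r+\delta}4 .
\]
Summing over the bumps,
\begin{equation}
g_K^-\ge\frac\delta4\int_0^{r_1}w(r)\,dr .
\end{equation}
For $r_1$ close to one the right side is positive. For $r_1=\delta=\exp(-CK^{2/3})$ it gives~\eqref{lower}. This completes the proof of (I).

We come now to the protocol behind (II). Like those of~\cite{gillmassar,source}, it has two steps. In the first, a small fraction $\gamma$ of the copies is measured along three fixed axes, which gives a linear estimate $\vec r_0$. In the second, the remaining copies are processed in blocks by a measurement tuned to $\vec r_0$. From here on $n$ denotes the block length, which will depend on $K$ and $r_0$ but not on $N$. We first analyze one block at $\vec r=\vec r_0=r\vec z$.

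In the ideal version we measure, after the arrival of each copy, the total spin $j$ of the copies received in the block~\cite{schur}. The state then lies in a single spin-$j$ representation. At the end we measure it in the spin coherent states, as in~\cite{collective}, and obtain a unit vector $\vec v$. The output is $\vec Y=2(j+1)\vec v/n$. The first and second moments of this measurement are given by the operators
\begin{equation}
\begin{split}
(j+1)v_i&\mapsto J_i,\\
(j+1)^2v_i^2&\mapsto J_i^2+\frac{(j+1)^2-J_i^2}{2j+3}.
\end{split}
\end{equation}
(By covariance these follow from the highest-weight state, for which $(1+v_z)/2$ has density proportional to $x^{2j}$ on $[0,1]$.) In particular, $\vec Y$ is unbiased.

Call $k=j-J_z$ the \emph{depth}, and let $\aver{\cdots}$ now denote expectation in the state $\rho^{\otimes n}$. The three excess terms in the second moments add up to $j+1=J_z+k+1$, and the one for $i=z$ is at most $k+1$. In Cartesian coordinates $H={\rm diag}[1,1,1/(1-r^2)]$, so
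\begin{equation}\label{ideal}
n\tr(H\,{\rm Cov}\,\vec Y)\le3+2r+\frac{4\aver{k+1}}{n(1-r^2)} .
\end{equation}
Given $j$, the depth has weights proportional to $\lambda^k$ on $\{0,\dots,2j\}$. Also, $\aver j\le\aver{\vec J^{\,2}}^{1/2}\le nr/2+\sqrt n$. Hence
\begin{equation}\label{depth}
\aver{k+1}\le\min\{1/r,\,2\sqrt n\}.
\end{equation}

The actual block stores $j$ classically and keeps only the levels $k<K$ in its memory. After each measurement of $j$ it tests projectively whether $k<K$. If a test fails, it abandons the block and outputs $\vec Y=0$. This is a $K$-memory protocol for any $n$.

Let $q$ be the largest probability of $k\ge K$ at any step of the ideal block. Then
\begin{equation}\label{q}
\begin{split}
q&\le\lambda^K\le e^{-2rK},\\
q&\le(n+1)e^{-K^2/(8n)}\quad\text{if }nr\le K/2 .
\end{split}
\end{equation}
For the second bound, note that $k\ge K$ requires $2j\ge K$, and that given $j$ the event $J_z=j$ has probability at least $1/(n+1)$. Then apply Hoeffding's inequality to the event $2J_z\ge K$.

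To compare the two versions, dilate both to isometries and let each failed test flip its own flag. Inserting the tests one at a time shows that the isometries, applied to $\sqrt{\rho^{\otimes n}}$, differ by at most $n\sqrt{2q}$ in Hilbert--Schmidt norm. Furthermore,
\[
\partial_i\rho^{\otimes n}=\sqrt{\rho^{\otimes n}}\,B_i\sqrt{\rho^{\otimes n}},\qquad\|B_i\|_\infty\le\frac n{1-r}.
\]
Assume that $n\ge2$, so that $|\vec Y|\le2$, and that $1-r\ge n^{-1/2}$. The first two moments of $\vec Y$ then change by $O(n\sqrt q)$, and the Jacobian of its mean becomes $G=\openone+O(n^{5/2}\sqrt q)$. When $n^4\sqrt q$ is small, the corrected output
\[
\vec Y'=\vec r_0+G^{-1}(\vec Y-\aver{\vec Y})
\]
is bounded and locally unbiased at $\vec r_0$. As $\|H\|_\infty\le\sqrt n$, it satisfies $n\tr(H\,{\rm Cov}\,\vec Y')\le4c(r)$, where
\begin{equation}\label{cost}
4c(r)=3+2r+\frac{4\min\{1/r,2\sqrt n\}}{n(1-r^2)}+Cn^4\sqrt q
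\end{equation}
and $q$ may be replaced by either bound in~\eqref{q}. Wherever we do not use this block, we measure three copies along $\vec x$, $\vec y$ and $\vec z$, as in~\cite{source}. That block is unbiased and has $c=9/4$.

We can now choose the parameters. We take $K$ large, since the three-axis block covers the remaining values after a change of constants. Put $r_*=68\ln K/K$.

For $r<r_*$ take $n=\lfloor K^2/(200\ln K)\rfloor$. The second bound in~\eqref{q} gives $n^4\sqrt q=O(K^{-3})$, so $c(r)$ exceeds $(3+2r)/4$ by $O(\sqrt{\ln K}/K)$. This region has Bures probability $O(r_*^3)$.

For $r_*\le r\le1-K^{-8}$ take $n=K^{16}$. The first bound in~\eqref{q} shows that the excess is $O(K^{-4})$.

For $r>1-K^{-8}$ use the three-axis block. This shell has Bures probability $O(K^{-4})$.

The mean excess therefore tends to zero for every $w$, and it is $O[(\ln K/K)^4]$ if $w/w_{\rm Bures}$ is bounded. If $w$ also vanishes below $r_{\min}$, we take instead $n=\lceil e^{r_{\min}K/5}\rceil$ for $r_{\min}\le r\le1-n^{-1/2}$, and the three-axis block elsewhere. The mean excess is then $O(n^{-1/4})$, which is the rate in~\eqref{upper2}.

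To finish the proof of (II) we must show that
\begin{equation}\label{attain}
\limsup_{N\to\infty}N(1-F_K)\le\int_0^1c(r)w(r)\,dr .
\end{equation}
Almost pure states need some care here. Fix a small $h>0$. If $r_0\le1-h$, we run the blocks tuned to $\vec r_0$, average their outputs and project the result onto the Bloch ball. This case has exponentially small probability unless $r\le1-h/2$. In that range,
\[
1-f=\tfrac14\,\Delta^{\sf T}H\Delta+O(|\Delta|^3)
\]
uniformly, where $\Delta$ is the error of the average before projection. The moments of a block output are uniformly bounded polynomials in $\vec r$ of bounded degree. Its bias is therefore $O(|\vec r-\vec r_0|^2)$, and its covariance differs from that at $\vec r_0$ by $O(|\vec r-\vec r_0|)$. The $l$th moment of $|\vec r-\vec r_0|$ is $O(N^{-l/2})$, and $c$ is bounded and piecewise continuous. In the limit, this case contributes at most $(1-\gamma)^{-1}\int cw\,dr$ to $N(1-F_K)$.

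If $r_0>1-h$, we measure all the remaining copies along $\vec r_0$ and take the empirical Bloch vector on that axis as our estimate. Let $\vec r_\parallel$ be the projection of $\vec r$ onto the axis. Then
\[
|{\bf r}-{\bf r}_\parallel|^2\le2|\vec r-\vec r_\parallel|^2\le2|\vec r-\vec r_0|^2 .
\]
The quantity $|{\bf r}_\parallel-{\bf R}|^2/4$ is the classical infidelity between a coin and its empirical frequencies. It is at most their chi-squared distance, whose mean is $1/[(1-\gamma)N]$. By~\eqref{fid}, the mean infidelity of this case is at most $C/(\gamma N)$ for every state. The case has exponentially small probability unless $r\ge1-2h$, so its limiting contribution is at most $(C/\gamma)\int_{1-2h}^1w\,dr$. Letting first $h\to0$ and then $\gamma\to0$ gives~\eqref{attain}, and with it (II).

To summarize, for isotropic priors with a continuous purity density, the fidelity gap of~\cite{source} extends from separable measurements to every sequential device with a quantum memory of fixed dimension. The reason is the strict inequality~\eqref{FI}, which holds at every mixed state and uniformly in large $N$. The gap can nevertheless be made small at little cost. For the Bures prior, the number of memory qubits needed to reduce it to $\epsilon/N$ lies between $\frac32\log_2\ln(1/\epsilon)-O(1)$ and $[\frac14+o(1)]\log_2(1/\epsilon)$. Under the hypotheses of~\eqref{upper2}, $\log_2\ln(1/\epsilon)+O(1)$ qubits suffice. Thus the highly mixed states are the ones that demand the most memory.

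We have not determined the exact dependence of the gap on $K$. The bounds~\eqref{lower} and~\eqref{upper1} do not match, and for priors that avoid the center of the Bloch ball our proof that the gap is positive gives no explicit rate. The only losses in the proof of~\eqref{lower} that are worse than a power of $K$ come from the threshold of Lemma 2. Whether the Bures gap is bounded below by a power of $1/K$ remains open.

\end{document}
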